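# Inverse Reinforcement Learning From Like-Minded but Strategic Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a learner can improve on the uniform mixture of like-minded teachers when the teachers care which policy is learned. We assume linear rewards, isotropic Gaussian noise of known variance, no payments, and exact equilibrium. In almost every Markov decision process (MDP) with at least two features and three deterministic policies, a learner that beats the uniform mixture on average invites dishonest demonstrations at almost every ground truth, whatever the number of teachers. We then allow arbitrary finite message sets and any strategies, honest or not, that are in equilibrium at every ground truth. We determine the infimum of the average regret in every MDP; it is zero exactly when the feature expectations form a zonotope. By contrast, if teachers report real weight vectors, every MDP admits learners with arbitrarily small regret under which truthful reporting is a weak equilibrium at every ground truth.

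## 1 Introduction

In *inverse reinforcement learning (IRL)*, a learner who knows an MDP but not its reward function chooses a policy after watching a teacher (Abbeel and Ng 2004). Noothigattu, Yan, and Procaccia (2021), henceforth NYP, consider many *like-minded* teachers, whose reward weights are independent perturbations of a ground truth. They show that matching feature expectations essentially reproduces the *uniform mixture*, which imitates one teacher chosen at random. With $d$ bounded features, Gaussian noise of scale $\sigma$ and discount factor $\gamma$, its regret is $O(d\sigma/(1-\gamma))$. This regret does not shrink as teachers are added, and NYP leave open how to do better in general MDPs.

NYP also state that no algorithm outperforms the uniform mixture in the worst case (their Theorem 4.3). That statement fails for Gaussian noise: as we explain in Section 2, the distribution of demonstrations always determines an optimal policy.

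There is another obstacle, however. The motivating application is a system that acts on behalf of society, so the teachers have a stake in what it learns. The uniform mixture gives them no reason to misbehave, but a learner that extrapolates from their demonstrations might. This leads to our question:

*How much of the uniform mixture's regret can be removed by a learner whose teachers act in their own interest?*

**Our Model and Results.** We keep the model of NYP, with the Gaussian noise of their Section 5. Each teacher's utility is her own reward from the learned policy. Her strategy depends only on her weight vector, and we require it to be an exact best response to the population generated by the ground truth. Average regret refers to a uniformly random ground truth of norm one.

In Section 3, we consider learners with finite message sets. Suppose the strategies are in equilibrium on a set of ground truths of positive measure, however small. Then the expected outcome is a one-teacher term plus finitely many terms that each depend on a single linear function of the ground truth (Theorem 3.2).

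Section 4 draws the consequences. A learner that keeps demonstrations honest can beat the uniform mixture on average if and only if the MDP has a *binary issue*, a yes-or-no decision that is separable from everything else (Theorem 4.1; the "if" direction assumes that policies are observed). Generic MDPs have none (Proposition 4.2). For small noise and $d\ge3$, the regret bound of NYP is tight for all such learners (Proposition 4.3). We then allow any finite messages and any strategies that are in equilibrium at every ground truth, and give an exact formula for the infimum of the average regret (Theorem 4.4).

In Section 5, we show that finiteness is essential. If teachers report their weight vectors, the same equilibrium requirement is compatible with arbitrarily small regret in every MDP (Theorem 5.1).

**Related work.** The closest work on learning concerns dominant strategies. Fickinger et al. (2020) apply the theorem of Gibbard (1978) to apprenticeship learning from several people. Kleine Buening et al. (2025) prove a worst-case lower bound for strategyproof learning from human feedback. They also give an approximately strategyproof algorithm when the feature expectations form a box, which is a special zonotope. Our characterizations apply to each MDP separately, and they use a weaker incentive requirement.

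The shape of our decomposition comes from Gibbard (1977, 1978), who showed that strategyproof lotteries mix one-voter rules with two-outcome rules. Bayesian impossibility theorems are known for generic priors (Majumdar and Sen 2004) and for rules that are truthful under all i.i.d. beliefs (McLennan 2011; Leung, Lui, and Pass 2015). Our beliefs form only a $d$-parameter family, while the number of messages is arbitrary, so those theorems do not apply. Kim (2017) shows that cardinal reports can improve on ordinal ones under a fixed prior. Lahr and Niemeyer (2024) connect incentive constraints to Minkowski decompositions in single-agent screening. We credit analytic tools where they are used.

## 2 MDP Terminology

Fix a finite MDP $\{S,A,T,\gamma,D\}$ and features $\phi:S\times A\to\mathbb R^d$. A policy $\pi$ has feature expectation $\mu(\pi)=\mathbb E[\sum_t\gamma^t\phi(s_t,a_t)\mid\pi]$, and its reward under weight vector $w$ is $w^\top\mu(\pi)$. The feature expectations of all policies, mixtures included, form a polytope $K$. We assume that $K$ is not a point.

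Write $h_P(y)=\max_{x\in P}y^\top x$. A *zonotope* is a Minkowski sum of finitely many segments. A *direction* is a unit vector, with one representative fixed from each pair $\pm u$.

**Teachers and learners.** When the ground truth is $w$, teacher $i$ has weight vector $w_i=w+\eta_i$, where $\eta_1,\dots,\eta_n$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$. A *learner* consists of message sets $M_i$ and a measurable map $f:\prod_iM_i\to K$, which gives the expected feature expectation of its output. The learner is *finite* if every $M_i$ is finite. A *strategy* $s_i$ is a measurable map from weight vectors to distributions over $M_i$.

Given the strategies, let $\Psi(w)$ be the expectation of $f$ under ground truth $w$. Let $f_i(m;w)$ be the same expectation when teacher $i$ sends $m$. The *regret* at $w$ is $h_K(w)-w^\top\Psi(w)$, and the *average regret* is its mean over the unit sphere.

**Definition 2.1.** A strategy profile is an *equilibrium at $w$* if, for every $i$ and almost every $y\in\mathbb R^d$, the distribution $s_i(y)$ is supported on maximizers of $m\mapsto y^\top f_i(m;w)$.

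Dominant strategies are an equilibrium at every $w$.

**Cones.** A vertex $v$ of a polytope $P$ has normal cone $C_v=\{y:y^\top v=h_P(y)\}$. We write each edge as $e=[v,v']$, where $v'-v=|e|u_e$ for a direction $u_e$. Its *wall* $W_e=C_v\cap C_{v'}$ spans $u_e^\perp$. The facets of $C_v$ are the walls of the edges at $v$.

A full-dimensional polyhedral cone $C$ has *cone function* $\Gamma_C(w)=\Pr[w+\eta\in C]$. Put $q_e=\Gamma_{W_e+\mathbb Ru_e}$, and let $\varphi$ be the standard normal density. For $\sigma=1$, the divergence theorem gives

$$\nabla\Gamma_C(w)=\sum_F\varphi(\nu_F^\top w)\,\Gamma_{F+\mathbb R\nu_F}(w)\,\nu_F,\tag{1}$$

where $F$ ranges over the facets of $C$ and $\nu_F$ is the inner unit normal.

**Demonstrations.** In learning from demonstrations, messages are deterministic stationary policies. A learner that sees only sampled trajectories is a special case, since $f$ averages over the sampling. For each vertex $v$ of $K$, fix such a policy $\pi_v$ with $\mu(\pi_v)=v$. Under *honest demonstration*, a teacher whose weight vector is interior to $C_v$ sends $\pi_v$.

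The uniform mixture makes honesty dominant. Its expected outcome is $\Psi^{\rm mix}=\sum_v\Gamma_{C_v}v$. By Equation (1), for $\sigma=1$ its Jacobian is

$$\nabla\Psi^{\rm mix}(w)=\sum_e|e|\,\varphi(u_e^\top w)\,q_e(w)\,u_eu_e^\top.\tag{2}$$

All the coefficients are positive. If $\Psi^{\rm mix}(w)=\Psi^{\rm mix}(w')$, integrating along the segment shows that $w-w'$ is orthogonal to every edge of $K$. Hence $w$ and $w'$ have the same optimal policies. This is a standard inversion argument (Hotz and Miller 1993; Berthet et al. 2020), and it rules out Theorem 4.3 of NYP for Gaussian noise. Their proof omits the noise in the coordinates where the ground truth is zero.

## 3 Decomposing a Finite Learner

A learner can safely pool its teachers by taking a majority vote on a yes-or-no question. Demonstrations supply such votes in the following situation.

**Definition 3.1.** A direction $u$ is a *binary issue* if the normal cone of each vertex of $K$ lies on one side of $u^\perp$.

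In words, an honest demonstration reveals the sign of $u^\top w_i$. By the summand criterion of Shephard (1963), this holds exactly when $K=K'+[0,\lambda u]$ for some polytope $K'$ and some $\lambda>0$.

**Theorem 3.2.** *Consider a finite learner and a strategy profile that is an equilibrium on a set of ground truths of positive Lebesgue measure. There are a finite set $U$ of directions and bounded measurable functions $x:\mathbb R^d\to\mathbb R^d$ and $G_u:\mathbb R\to\mathbb R$ such that, for all $w\in\mathbb R^d$,*

$$\Psi(w)=\mathbb E[x(w+\eta)]+\sum_{u\in U}G_u(u^\top w)\,u.\tag{3}$$

*(a) If the profile is honest demonstration and there is no binary issue, then*

$$\Psi(w)=\sum_v\Gamma_{C_v}(w)\,f(\pi_v,\dots,\pi_v).$$

*(b) If the profile is an equilibrium at every ground truth, then Equation (3) can be arranged so that $x$ takes values in a compact convex set $Q$, the sum takes values in a zonotope $Z$, and $Q+Z\subseteq K$.*

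Part (a) says that the learner does exactly as well as it would with $n$ copies of one teacher. The proof appears in Appendices A and B.

*Proof sketch of Theorem 3.2.* Equation (1) splits a gradient into contributions from different hyperplanes. We show that this splitting is unique for all polynomials in cone functions. It therefore defines a derivation $\delta_u$ for each direction $u$, although the parameter space has only $d$ dimensions.

A teacher on a wall in $u^\perp$ is indifferent between the messages on its two sides, which forces $\delta_u\Psi$ to be parallel to $u$. Commutation relations among the derivations then isolate the sum in Equation (3). What remains solves a heat equation, so it is a Gaussian average.

## 4 How Far Can the Uniform Mixture Be Improved?

Let $\omega$ be uniform on the unit sphere and let $y=\omega+\eta$. Define

$$\mathsf W(P)=\mathbb E[h_P(\omega)],\qquad \kappa=\mathbb E\big[\omega^\top y/\|y\|\big]\in(0,1).$$

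The functional $\mathsf W$ is half the mean width. It is monotone, translation invariant and additive under Minkowski sums.

The conditional density of $\omega$ given $y$ is proportional to $e^{\omega^\top y/\sigma^2}$, so $\mathbb E[\omega\mid y]=c(\|y\|)\,y$ with $c>0$. Also, $y/\|y\|$ is uniform and independent of $\|y\|$. Consequently, if $x$ takes values in a compact convex set $Q$, then

$$\mathbb E[\omega^\top x(y)]=\mathbb E[c(\|y\|)\,y^\top x(y)]\le\kappa\,\mathsf W(Q).\tag{4}$$

Equality holds exactly when $y^\top x(y)=h_Q(y)$ almost everywhere. In particular, the uniform mixture has average regret

$$\rho^{\rm mix}=(1-\kappa)\,\mathsf W(K)>0.$$

### 4.1 Honest Demonstrations Help Only on Binary Issues

Our first consequence applies to every MDP and every number of teachers. It is proved in Appendix C.

**Theorem 4.1.** *Suppose that the MDP has no binary issue, and that honest demonstration is an equilibrium on a set of ground truths of positive measure. Then the average regret is at least $\rho^{\rm mix}$, with equality only if $\Psi=\Psi^{\rm mix}$.*

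*Conversely, suppose that there is a binary issue and $n\ge3$. Then some learner that observes policies makes honesty dominant, is never worse than the uniform mixture, and is strictly better at almost every ground truth.*

Without a binary issue, then, any learner that improves on the uniform mixture on average is manipulable at almost every ground truth. The next two results, proved in Appendix D, show that this case is typical and can be costly.

**Proposition 4.2.** *Fix $S,A,D$ and $\gamma\in(0,1)$, with $|A|^{|S|}\ge3$ and $d\ge2$. For Lebesgue-almost every pair $(T,\phi)$, there is no binary issue.*

**Proposition 4.3.** *Let $d\ge3$ and $\sigma\le3/(d-1)$. There is a one-state MDP with $\|\phi\|_\infty\le1$ in which the following holds for every $n$. If honest demonstration is an equilibrium on a set of positive measure, then at some unit ground truth the regret is at least*

$$\frac{(d-1)\sigma}{12(1-\gamma)}.$$

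Up to a constant, this matches the upper bound that NYP prove for the uniform mixture.

### 4.2 Finite Messages Suffice Only for Zonotopes

A learner could ask for rankings or comparisons. It could also accept dishonest demonstrations and try to decode them. The next theorem covers all of these options. Let

$$\zeta(K)=\sup\{\mathsf W(Z)/\mathsf W(K):Z\subseteq K\text{ is a zonotope}\}.$$

**Theorem 4.4.** *Take the infimum of the average regret over all $n$, all finite learners, and all profiles that are equilibria at every ground truth. It equals*

$$\mathsf W(K)-\sup_{Q+Z\subseteq K}\big(\kappa\,\mathsf W(Q)+\mathsf W(Z)\big),$$

*where $Q$ is compact and convex and $Z$ is a zonotope. This value is at least $(1-\zeta(K))\rho^{\rm mix}$, and it is zero if and only if $K$ is a zonotope.*

The proof is in Appendix E. There we also show that $\zeta(K)=O(1/\sqrt{\log d})$ for a bandit with $d$ orthonormal arms. In that example, these learners can remove only a vanishing fraction of the uniform mixture's average regret.

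## 5 Learning From Reported Weights

One might suspect that incentives alone are responsible for Theorem 4.4. We now show that the bound disappears when $M_i=\mathbb R^d$.

**Theorem 5.1.** *For every MDP, $\sigma>0$ and $\epsilon>0$, there are an $n$ and a learner with $M_i=\mathbb R^d$ such that truthful reporting is an equilibrium at every $w\in\mathbb R^d$, and the regret is at most $\epsilon$ whenever $\|w\|\le1$.*

We start from the manipulable learner that optimizes the mean report. We then add a small correction that has mean zero but changes the incentives.

Call a bounded measurable function $X$ of finitely many reports a *statistic*. Its *influence* is

$$I_X(y;w)=\sum_i\big(\mathbb E_w[X\mid w_i=y]-\mathbb E_w[X]\big).$$

If a learner applies $X$ to the reports in random order, then $f_i(y;w)=\mathbb E_w[X]+I_X(y;w)/n$. Incentives therefore depend only on the influence. The following lemma lets us adjust the influence at almost no cost.

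**Lemma 5.2 (prescribing influence).** *Let $X$ be a real statistic with $\operatorname{Cov}_w(X,w_1)=0$ for every $w$. For every $\delta>0$ there is a statistic $N$, possibly of more reports, such that $|N|\le\delta$ and, for every $w$ and almost every $y$,*

$$\mathbb E_w[N]=0,\qquad I_N(y;w)=\mathbb E_w[X\mid w_1=y]-\mathbb E_w[X].$$

We use the lemma to replace a teacher's influence through the mean by influence through nonnegatively weighted votes on the edge directions of $K$. The proofs are in Appendices F and G.

## 6 Discussion

With Gaussian noise and self-interested teachers, the uniform mixture has a strong justification. In a generic MDP it minimizes average regret among learners that keep demonstrations honest. Other finite messages help by the amount given in Theorem 4.4, and real-valued reports remove the obstacle.

These conclusions have limits. The lower bounds concern exact equilibria. Since reports can be rounded, we do not expect Theorem 4.4 to survive for approximate ones. We assume that a teacher bears no cost for a suboptimal demonstration, and such costs can restore honesty (Fickinger et al. 2020). The incentives in Theorem 5.1 are weak, because a teacher is indifferent among all reports that cast the same votes. We have also made no attempt to optimize the number of teachers in that theorem. We do not know whether it remains true when teachers report only $w_i/\|w_i\|$.

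## Ethics Statement

Our regret is measured against the population's mean weight vector. Small regret and truthful reporting do not imply that the learned policy treats minorities fairly, or that the population's values are acceptable.

## References

Abbeel, P.; and Ng, A. Y. 2004. Apprenticeship Learning via Inverse Reinforcement Learning. In *ICML*.

Berthet, Q.; Blondel, M.; Teboul, O.; Cuturi, M.; Vert, J.-P.; and Bach, F. 2020. Learning with Differentiable Perturbed Optimizers. In *NeurIPS*.

Deneufchâtel, M.; Duchamp, G. H. E.; Hoang Ngoc Minh, V.; and Solomon, A. I. 2011. Independence of Hyperlogarithms over Function Fields via Algebraic Combinatorics. In *Conference on Algebraic Informatics*.

Fickinger, A.; Zhuang, S.; Hadfield-Menell, D.; and Russell, S. 2020. Multi-Principal Assistance Games. arXiv:2007.09540.

Gibbard, A. 1977. Manipulation of Schemes That Mix Voting with Chance. *Econometrica* 45.

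Gibbard, A. 1978. Straightforwardness of Game Forms with Lotteries as Outcomes. *Econometrica* 46.

Hotz, V. J.; and Miller, R. A. 1993. Conditional Choice Probabilities and the Estimation of Dynamic Models. *Review of Economic Studies* 60.

Houdré, C.; Pérez-Abreu, V.; and Surgailis, D. 1998. Interpolation, Correlation Identities, and Inequalities for Infinitely Divisible Variables. *Journal of Fourier Analysis and Applications* 4.

Kim, S. 2017. Ordinal Versus Cardinal Voting Rules: A Mechanism Design Approach. *Games and Economic Behavior* 104.

Kleine Buening, T.; Gan, J.; Mandal, D.; and Kwiatkowska, M. 2025. Strategyproof Reinforcement Learning from Human Feedback. In *NeurIPS*.

Lahr, P.; and Niemeyer, A. 2024. Extreme Points in Multi-Dimensional Screening. Working paper.

Lang, S. 2002. *Algebra*. Revised third edition. Springer.

Leung, S.; Lui, E.; and Pass, R. 2015. Stronger Impossibility Results for Strategy-Proof Voting with i.i.d. Beliefs. arXiv:1504.02514.

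Majumdar, D.; and Sen, A. 2004. Ordinally Bayesian Incentive Compatible Voting Rules. *Econometrica* 72.

McLennan, A. 2011. Manipulation in Elections with Uncertain Preferences. *Journal of Mathematical Economics* 47.

Noothigattu, R.; Yan, T.; and Procaccia, A. D. 2021. Inverse Reinforcement Learning From Like-Minded Teachers. In *AAAI*.

Penrose, L. S. 1946. The Elementary Statistics of Majority Voting. *Journal of the Royal Statistical Society* 109.

Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition. Cambridge University Press.

Shephard, G. C. 1963. Decomposable Convex Polyhedra. *Mathematika* 10.

# Appendix

Dividing all weight vectors by $\sigma$ changes no preferences. We therefore take $\sigma=1$ in Appendices A, B, F and G.

## A Differentiating Cone Functions

Let $\mathcal G$ be the real algebra generated by all cone functions, and write $\varphi_u(w)=\varphi(u^\top w)$. The *rank* of a cone is the codimension of the largest linear subspace it contains. Let $\mathcal G_k$ be the span of products of cone functions of total rank at most $k$, so that $\mathcal G_0=\mathbb R$.

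Passing from $C$ to $F+\mathbb R\nu_F$ lowers the rank by one. By Equation (1), each $g\in\mathcal G_k$ with $k\ge1$ has a finite expansion

$$\nabla g=\sum_u\varphi_u\,g_u\,u,\qquad g_u\in\mathcal G_{k-1}.\tag{5}$$

The next lemma shows that this expansion is unique. Its proof combines Liouville's argument that $e^{-t^2}$ has no elementary primitive with a standard induction for iterated integrals (see Deneufchâtel et al. 2011).

**Lemma A.1.** *Let $R_1,\dots,R_J$ be distinct real quadratic forms, and let $g_1,\dots,g_J\in\mathcal G$. If $\sum_je^{-R_j}g_j=0$ identically, then every $g_j$ is zero.*

*Proof.* Let $\mathcal E$ be the real span of the functions $e^{-ct^2}$ with $c>0$. Let $\mathbb K$ be the field generated over $\mathbb R$ by $t$ and these functions. It is closed under differentiation.

*We first show that if $F\in\mathbb K$ and $F'\in\mathcal E$, then $F$ is constant.* Suppose otherwise, and let $\alpha e^{-ct^2}$, with $\alpha\ne0$, be the most slowly decaying term of $F'$. Subtract a constant so that $F(t)\to0$ as $t\to+\infty$.

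Factoring the dominant exponentials out of the numerator and denominator gives $F=(r+\varepsilon)e^{-\lambda t^2}$. Here $r$ is a nonzero rational function, and $\varepsilon,\varepsilon'=O(e^{-c't^2})$ for some $c'>0$. Hence

$$F'=\big(r'-2\lambda tr+O(e^{-c't^2/2})\big)e^{-\lambda t^2}.$$

The rational function $r'-2\lambda tr$ is nonzero. Otherwise $\lambda=0$ and $r$ is a nonzero constant, contrary to $F\to0$. Comparing dominant terms therefore gives $\lambda=c$ and $r'-2ctr=\alpha$.

A complex pole of $r$ would be a pole of the left side, so $r$ is a nonzero polynomial. But then the left side has positive degree, which is a contradiction.

*We now restrict to a line.* Fix $z$ such that the numbers $R_j(z)$ are distinct. Apply Equation (5) repeatedly to the $g_j$, and restrict all resulting functions to $w=tz$. List them by increasing rank, starting with the constant $1$. Delete each function that is a real combination of its predecessors.

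We obtain functions $h_0=1,h_1,\dots,h_L$ that are linearly independent over $\mathbb R$, whose span contains each $g_j(tz)$, and that satisfy

$$h_k'=\sum_{l<k}a_{kl}h_l,\qquad a_{kl}\in\mathcal E.$$

These functions are also independent over $\mathbb K$. If not, take the least $k$ with $h_k=\sum_{l<k}F_lh_l$ for some $F_l\in\mathbb K$. Differentiating and comparing coefficients gives

$$a_{kl}=F_l'+\sum_{l<j<k}F_ja_{jl}\qquad(l<k).$$

By downward induction on $l$, each $F_l'$ lies in $\mathcal E$, so each $F_l$ is constant. This contradicts independence over $\mathbb R$.

Finally, write $g_j(tz)=\sum_lb_{jl}h_l(t)$ with real $b_{jl}$. Independence over $\mathbb K$ gives $\sum_jb_{jl}e^{-R_j(z)t^2}=0$ for every $l$. The exponents are distinct, so all $b_{jl}$ vanish. Thus $g_j(z)=0$ for a dense set of $z$, and continuity finishes the proof. □

We may now define $\delta_ug=g_u$. By uniqueness and the product rule, $\delta_u$ is an $\mathbb R$-linear derivation of $\mathcal G$.

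Let $\mathcal M$ be the field of quotients of real-analytic functions on $\mathbb R^d$. Let $\overline{\mathcal G}\subseteq\mathcal M$ be the subfield of elements that are algebraic over the fraction field of $\mathcal G$. We use the following facts about fields of characteristic zero (Lang 2002, Chapter VIII, §5).

- A derivation from a subfield into $\mathcal M$ extends to $\mathcal M$.
- Its value at one given transcendental element can be chosen freely.
- Its value at an algebraic element is determined by differentiating the minimal polynomial.

In particular, $\delta_u$ extends uniquely to a derivation of $\overline{\mathcal G}$. For each $g\in\overline{\mathcal G}$, only finitely many $\delta_ug$ are nonzero.

**Lemma A.2.** *The following identities hold on $\overline{\mathcal G}$, where brackets denote commutators.*

*(i) $\nabla g=\sum_u\varphi_u(\delta_ug)\,u$.*

*(ii) $[\delta_a,\delta_u]=0$ whenever $a^\top u\ne0$.*

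*(iii) $[\delta_u,[\delta_u,\delta_a]]=0$ for all directions $a,u$.*

*(iv) For each oriented two-dimensional subspace $E$, we have $\sum_{\{b,c\}}\det_E(b,c)\,[\delta_b,\delta_c]=0$. The sum is over unordered pairs of orthogonal directions in $E$.*

*Proof.* Each identity says that certain derivations vanish, so it suffices to work on $\mathcal G$. There (i) is the definition.

By Equation (1), $\delta_u\Gamma_C$ is either zero or $\pm\Gamma_{F+\mathbb Ru}$. It is zero unless $u$ is orthogonal to every line through the origin in $C$. The new cone contains all those lines, as well as $\mathbb Ru$. Therefore $\delta_{u_1}\cdots\delta_{u_k}\Gamma_C=0$ unless the $u_j$ are pairwise orthogonal. The derivations in (ii) and (iii) thus vanish on the generators of $\mathcal G$, and hence on $\mathcal G$.

For (iv), differentiate (i) and use the symmetry of the Hessian:

$$\sum_{\{b,c\}}\varphi_b\varphi_c\,([\delta_b,\delta_c]g)\,(bc^\top-cb^\top)=0.$$

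By (ii), only orthogonal pairs contribute. For such a pair spanning $E$, we have $2\pi\varphi_b\varphi_c=e^{-\|\Pi_Ew\|^2/2}$, where $\Pi_E$ is the orthogonal projection. Also, $bc^\top-cb^\top$ is $\det_E(b,c)$ times a nonzero matrix that depends only on $E$. Lemma A.1, applied entrywise, separates the planes and gives (iv). □

## B Proof of Theorem 3.2

**Grouping the messages.** Let $p_{i,m}(w)$ be the probability that teacher $i$ sends $m$. It is a Gaussian convolution of a bounded function, so it is real-analytic. The same then holds for $\Psi$ and each $f_i(m;\cdot)$.

Let $\Omega$ be the given set of ground truths. A nonzero analytic function has a null zero set. We can therefore choose $w_0\in\Omega$ such that $f_i(m;w_0)=f_i(m';w_0)$ only when the two functions are identical.

Let $P_i$ be the convex hull of the points $f_i(m;w_0)$. For a vertex $v$ of $P_i$, the messages with $f_i(m;w_0)=v$ form a class and share one function $f_{i,v}=f_i(m;\cdot)$. By equilibrium at $w_0$, almost every weight vector in the normal cone $C_{i,v}$ uses only this class. The class thus has total probability $\Gamma_{C_{i,v}}$, and messages outside all classes have probability zero. For honest demonstration, we instead take $P_i=K$, with classes $\{\pi_v\}$.

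Let $e=[v,v']$ be an edge of $P_i$, and let $w\in\Omega$. By equilibrium and continuity, $y^\top(f_{i,v'}(w)-f_{i,v}(w))$ is nonnegative on $C_{i,v'}$ and nonpositive on $C_{i,v}$. It vanishes on the wall, and hence on $u_e^\perp$. Therefore

$$f_{i,v'}(w)-f_{i,v}(w)=\ell_{i,e}(w)\,u_e.\tag{6}$$

By analyticity, Equation (6) holds for all $w$, with $\ell_{i,e}$ bounded and analytic. Moreover, $\ell_{i,e}(w)\ge0$ whenever the profile is an equilibrium at $w$.

**Differentiating the outcome.** We have $\Psi=\sum_{m_1,\dots,m_n}f(m_1,\dots,m_n)\prod_ip_{i,m_i}$. The sum is finite, so every $\mathbb R$-linear derivation $\partial$ of $\mathcal M$ satisfies

$$\partial\Psi=\sum_{i,m}f_i(m;\cdot)\,\partial p_{i,m}=\sum_{i,v}f_{i,v}\,\partial\Gamma_{C_{i,v}}.\tag{7}$$

Every derivation that vanishes on $\mathcal G$ therefore vanishes on $\Psi$. It follows that the coordinates of $\Psi$ lie in $\overline{\mathcal G}$.

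Apply Equation (7) to an extension of $\delta_u$. Equations (1) and (6) give

$$\delta_u\Psi=\alpha_u\,u,\qquad \alpha_u=\sum_i\ \sum_{e\text{ of }P_i:\ u_e=u}q_e\,\ell_{i,e}.\tag{8}$$

Each $\alpha_u$ is bounded, analytic and in $\overline{\mathcal G}$. Only finitely many are nonzero; let $U$ be the set of their directions.

**Separating variables.** We claim that $\delta_a\delta_u\alpha_u=0$ for all directions $a\ne u$.

First suppose that $a$ is *oblique* to $u$, that is, neither parallel nor orthogonal to it. Lemma A.2(ii), applied to $\Psi$, gives $(\delta_a\alpha_u)u=(\delta_u\alpha_a)a$. The two directions are independent, so

$$\delta_a\alpha_u=0\qquad\text{for }a\text{ oblique to }u.\tag{9}$$

Commuting once more proves the claim in this case.

Now suppose that $a\perp u$. Apply Lemma A.2(iii) to $\Psi$:

$$(\delta_u\delta_u\alpha_a)\,a+(\delta_a\delta_u\alpha_u-2\delta_u\delta_a\alpha_u)\,u=0.$$

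Hence $\delta_a\delta_u\alpha_u=2\delta_u\delta_a\alpha_u$. Next apply Lemma A.2(iv) to $\alpha_u$, in the plane spanned by $a$ and $u$. Every other orthogonal pair in that plane consists of two directions oblique to $u$, so it contributes nothing by Equation (9). Hence $\delta_a\delta_u\alpha_u=\delta_u\delta_a\alpha_u$. The two equalities prove the claim.

By Lemma A.2(i) and Equation (9), $u^\top\nabla\alpha_u=\varphi_u\,\delta_u\alpha_u$. In particular, $\delta_u\alpha_u$ is analytic. By the claim, its gradient is parallel to $u$. Thus $u^\top\nabla\alpha_u$ depends only on $u^\top w$, and

$$\alpha_u(w)=A_u(u^\top w)+B_u(\Pi_{u^\perp}w)$$

for bounded analytic functions $A_u$ and $B_u$. We are free to move a constant from one to the other.

**Solving for the remainder.** Put

$$G_u(t)=\int_{-\infty}^t\varphi(s)A_u(s)\,ds,\qquad H(w)=\Psi(w)-\sum_{u\in U}G_u(u^\top w)\,u.$$

These functions are bounded. By Lemma A.2(i) and Equation (8),

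$$\nabla H(w)=\sum_{u\in U}\varphi(u^\top w)\,B_u(\Pi_{u^\perp}w)\,uu^\top.\tag{10}$$

For every $z$, the derivative of $t\mapsto H(tz)$ is integrable. Hence $x(z)=\lim_{t\to\infty}H(tz)$ exists.

Since $\varphi'(s)=-s\varphi(s)$, Equation (10) also gives $\Delta H(w)+\nabla H(w)\,w=0$. This says that $h(w,t)=H(w/\sqrt t)$ solves $\partial_th=\frac12\Delta h$ for $t>0$. By uniqueness of bounded solutions of the heat equation, for $0<t<1$ the function $H$ is the convolution of $h(\cdot,t)$ with $\mathcal N(0,(1-t)I)$.

Let $t\to0$. Dominated convergence gives $H(w)=\mathbb E[x(w+\eta)]$, which is Equation (3).

**Part (a).** Since $u$ is not a binary issue, some $z\in u^\perp$ is interior to the normal cone of a vertex of $K$. This $z$ lies in no wall. It is therefore outside the closed cone $W_e+\mathbb Ru$ for every edge with $u_e=u$.

By Equation (8), $\alpha_u(su+tz)=A_u(s)+B_u(tz)$ tends to zero as $t\to\infty$, for every $s$. So $A_u$ is constant, and we may take $A_u=0$ for all $u$. Then $H=\Psi$.

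If $z$ is interior to $C_v$, then under ground truth $tz$ all teachers send $\pi_v$ with probability tending to one. Hence $x(z)=f(\pi_v,\dots,\pi_v)$.

**Part (b).** Now $\alpha_u\ge0$ everywhere, so we may arrange that $A_u\ge0$ and $B_u\ge0$. Each $G_u$ is then nondecreasing. The sum in Equation (3) lies in the zonotope $Z=\sum_u[0,G_u(+\infty)u]$.

By Equation (10), $\nabla H$ is positive semidefinite. Thus $(tz-w)^\top(H(tz)-H(w))\ge0$. Dividing by $t$ and letting $t\to\infty$ gives $z^\top x(z)\ge z^\top H(w)$ for all $w$. Hence $z^\top x(z)\ge z^\top x(z')$ for all $z'$.

Let $Q$ be the closed convex hull of the range of $x$, so that $h_Q(z)=z^\top x(z)$. If $z$ is orthogonal to no member of $U$, then

$$h_Q(z)+h_Z(z)=\lim_{t\to\infty}z^\top\Psi(tz)\le h_K(z).$$

By continuity the inequality holds for all $z$, so $Q+Z\subseteq K$. □

## C Proof of Theorem 4.1

Suppose that there is no binary issue. By Theorem 3.2(a), $\Psi(w)=\mathbb E[x(w+\eta)]$, where $x$ equals $f(\pi_v,\dots,\pi_v)\in K$ on the interior of $C_v$. Equation (4), with $Q=K$, shows that the average regret is at least $\rho^{\rm mix}$. Equality forces $f(\pi_v,\dots,\pi_v)=v$ for every $v$, and then $\Psi=\Psi^{\rm mix}$.

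For the converse, let $K=K'+[0,\lambda u]$. Each vertex of $K$ has the form $v=v'+b\lambda u$. Here $v'$ is optimal in $K'$ throughout $C_v$, and $b\in\{0,1\}$ indicates whether $u^\top y>0$ on the interior of $C_v$.

The learner decomposes each demonstration in this way, treating a non-vertex as some fixed vertex. It outputs

$$\frac1n\sum_iv_i'+\operatorname{maj}(b_1,b_2,b_3)\,\lambda u\in K.$$

Honesty maximizes a teacher's reward from each of the two terms, whatever the others do.

Let $\theta=\Pr[u^\top(w+\eta)>0]$. The gain over the uniform mixture is

$$\lambda(u^\top w)(3\theta^2-2\theta^3-\theta)=\lambda(u^\top w)\,\theta(1-\theta)(2\theta-1).$$

This is zero when $u^\top w=0$ and positive otherwise. □

## D Proofs of Propositions 4.2 and 4.3

Both proofs use one observation. Suppose that $K=K'+[0,\lambda u]$ and $\dim K\ge2$. For generic $z\perp u$, the faces maximizing $z$ and $-z$ are distinct edges parallel to $u$. A binary issue therefore requires two parallel edges.

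### D.1 Generic MDPs

A *switch* is a pair $\{\pi,\pi'\}$ of deterministic stationary policies that differ at exactly one state $s$. For $s'\ne s$, the difference between their discounted occupancies of $s'$ is a rational function of $T$. It is nonzero when $(s,\pi(s))$ leads to $s'$ and every other state-action pair leads to $s$.

For almost every $T$, then, all these differences are nonzero and all transition probabilities are positive. The difference between the state-action occupancies of $\pi$ and $\pi'$ is then supported on exactly the pairs used by either policy. This support determines the switch, so distinct switches have linearly independent occupancy differences.

Since $d\ge2$, for almost every $\phi$ the vectors $\mu(\pi)-\mu(\pi')$ of distinct switches are pairwise independent as well. There are at least two switches, so $\dim K\ge2$.

Every policy visits every state with positive probability. Hence the deterministic policies that are optimal for a given weight vector form a product of action sets. It follows that each edge of $K$ contains the feature expectations of both members of some switch. Distinct edges give distinct switches, so no two edges are parallel. □

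### D.2 An Example With Large Regret

Let $\lambda=(d-1)\sigma/3\le1$. Take one state, with actions whose features are $\pm\lambda e_1$ and $(0,s)$ for $s\in\{\pm1\}^{d-1}$. Then $K$ is a bipyramid over a cube.

To rule out binary issues, it suffices to find for each edge an orthogonal weight vector that has a unique optimal action. For an edge parallel to $e_j$ with $j\ge2$, take $e_1$. For an edge parallel to $(\pm\lambda,s)$, take $(0,z)$, where $z\perp s$ has no zero coordinate. Such a $z$ exists because $d\ge3$.

Under ground truth $e_1$, let $p^+\ge p^-$ be the probabilities of the actions $\lambda e_1$ and $-\lambda e_1$. Under $-e_1$, these two probabilities are exchanged and all others are unchanged. Theorem 3.2(a) gives

$$e_1^\top\big(\Psi(e_1)-\Psi(-e_1)\big)\le\frac{2\lambda(p^+-p^-)}{1-\gamma}.$$

The regrets at $e_1$ and $-e_1$ therefore sum to at least $2\lambda(1-p^+)/(1-\gamma)$.

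The first coordinate of a teacher's noise is nonpositive with probability $1/2$. Independently, with probability at least $1/2$, at least half of the other coordinates exceed $2\sigma/3$ in absolute value. This is because the median of $|\mathcal N(0,1)|$ exceeds $2/3$.

When both events occur under ground truth $e_1$, some action $(0,s)$ beats $\lambda e_1$. So $1-p^+\ge1/4$, and one of the two regrets is at least $\lambda/(4(1-\gamma))$. □

## E Proof of Theorem 4.4

By Theorem 3.2(b) and Equation (4), the average reward is at most $\kappa\mathsf W(Q)+\mathsf W(Z)$ for some $Q+Z\subseteq K$.

Conversely, fix such a pair. We may assume that $Q$ is a polytope, by approximating it from inside. After moving a translation into $Q$, we may also write $Z=\sum_j[0,z_j]$.

Ask each of an odd number of teachers for a vertex of $Q$ and one vote on each $z_j$. Output the first teacher's vertex plus every $z_j$ that wins a majority. It is dominant to name an optimal vertex and to vote for $z_j$ exactly when $w_i^\top z_j>0$. By Equation (4), the law of large numbers and dominated convergence, the average reward tends to $\kappa\mathsf W(Q)+\mathsf W(Z)$. This proves the formula.

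If $Q+Z\subseteq K$, then $\mathsf W(Q)\le\mathsf W(K)-\mathsf W(Z)$, and a translate of $Z$ lies in $K$. Therefore

$$\mathsf W(K)-\kappa\mathsf W(Q)-\mathsf W(Z)\ge(1-\kappa)\big(\mathsf W(K)-\mathsf W(Z)\big)\ge(1-\zeta(K))\rho^{\rm mix}.$$

If $K$ is a zonotope, taking $Z=K$ shows that the infimum is zero. If the infimum is zero, then $\zeta(K)=1$. By Blaschke's selection theorem, some sequence of zonotopes in $K$ converges to a convex subset with the same mean width as $K$. That subset must be $K$. A polytope that is a Hausdorff limit of zonotopes is itself a zonotope (Schneider 2014, §3.5). □

For the example in Section 4.2, scale $K$ to be the standard simplex, and let $Z=c+\sum_j[-z_j,z_j]\subseteq K$. Nonnegativity of coordinate $k$ gives $\sum_j|z_{jk}|\le c_k$. Hence $\sum_j\|z_j\|_2\le\sum_j\|z_j\|_1\le1$. For a standard Gaussian vector $g$, it follows that

$$\zeta(K)\le\frac{\mathbb E|g_1|}{\mathbb E\max_kg_k}=O\big(1/\sqrt{\log d}\big).$$

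## F Proof of Lemma 5.2

Subtract from $X$ a copy of itself evaluated on fresh teachers. We may then assume that $\mathbb E_w[X]=0$ and $\mathbb E_w[Xw_1]=0$ for every $w$. We first obtain the required influence from a bounded statistic, and then make that statistic small.

**Removing the ground truth.** Add unused teachers so that $X$ depends on teacher 1 and on two blocks of $k\ge1$ teachers each. Let $a$ and $b$ be the sums of the reports in the two blocks, and let $\bar w$ be the mean of all $2k+1$ reports. Put

$$r=c(w_1-\bar w),\qquad q=c(a-b),\qquad c=\sqrt{(2k+1)/(2k)}.$$

The Gaussian vectors $r,q,\bar w$ are independent. The vector $r$ is standard, and the density $\psi$ of $q$ does not depend on $w$. Also,

$$a=k\bar w-\frac{r-q}{2c},\qquad b=k\bar w-\frac{r+q}{2c}.\tag{11}$$

The deviations of the reports from $\bar w$ are independent of $\bar w$, and their law does not depend on $w$. Hence the bounded function $\tau(r,\bar w)=\mathbb E[X\mid r,\bar w]$ does not depend on $w$.

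Gaussian convolution is injective on functions of polynomial growth, up to null sets. Our two moment conditions therefore imply that, for almost every $\bar w$,

$$\mathbb E_r[\tau]=0,\qquad\mathbb E_r[\tau\,r]=0.\tag{12}$$

**A covariance identity.** Fix such a $\bar w$ and suppress it from the notation. For an independent standard Gaussian vector $g$, define

$$\Lambda(r)=\int_0^1\frac1{1+s}\,\mathbb E_g\Big[\tau\big(sr+\sqrt{1-s^2}\,g\big)(gg^\top-I)\Big]\,ds.$$

This matrix is bounded uniformly in $r$ and $\bar w$. We claim that, for every $\xi\in\mathbb R^d$,

$$\mathbb E_r\big[(\tau(r)+\xi^\top\Lambda(r)\xi)\,e^{\mathrm i\xi^\top r}\big]=0.\tag{13}$$

This is a form of second-order Gaussian interpolation (see Houdré, Pérez-Abreu, and Surgailis 1998). To check it, let $Y=sr+\sqrt{1-s^2}\,g$ and

$$J_y(s)=\exp\big(\mathrm is\,\xi^\top y-(1-s^2)\|\xi\|^2/2\big).$$

Write $r=sY+\sqrt{1-s^2}\,Y'$ and $g=\sqrt{1-s^2}\,Y-sY'$, where $Y'$ is a standard Gaussian vector independent of $Y$. Integrating over $Y'$ gives

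$$\begin{aligned}\mathbb E\Big[\big((\xi^\top g)^2-\|\xi\|^2\big)e^{\mathrm i\xi^\top r}\,\Big|\,Y=y\Big]&=(1-s^2)\big((\xi^\top y-\mathrm is\|\xi\|^2)^2-\|\xi\|^2\big)J_y(s)\\&=-(1-s^2)J_y''(s).\end{aligned}$$

The vector $Y$ is standard Gaussian for every $s$. Taylor's formula thus yields

$$\mathbb E\big[\xi^\top\Lambda(r)\xi\,e^{\mathrm i\xi^\top r}\big]=-\mathbb E\big[\tau(Y)\big(J_Y(1)-J_Y(0)-J_Y'(0)\big)\big].$$

Here $J_y(1)=e^{\mathrm i\xi^\top y}$, while $J_y(0)$ and $J_y'(0)$ are affine in $y$. Equation (12) now gives Equation (13).

**Cancelling the other teachers' influence.** Let $\beta$ be a smooth, compactly supported probability density on $\mathbb R^d$. Define the bounded statistic

$$N_0=\frac{\tau(r,\bar w)\,\beta(q)-\operatorname{tr}\big(\Lambda(r,\bar w)\nabla^2\beta(q)\big)}{\psi(q)}.$$

Integrating over $q$ gives $\mathbb E[N_0\mid r,\bar w]=\tau$. Therefore $\mathbb E_w[N_0]=0$ and $\mathbb E_w[N_0\mid w_1]=\mathbb E_w[X\mid w_1]$.

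Integration by parts in $q$, followed by Equation (13), gives

$$\mathbb E\big[N_0e^{\mathrm i\xi^\top(r\pm q)}\mid\bar w\big]=\Big(\int\beta(q)e^{\pm\mathrm i\xi^\top q}dq\Big)\,\mathbb E_r\big[(\tau+\xi^\top\Lambda\xi)e^{\mathrm i\xi^\top r}\big]=0.$$

By Fourier uniqueness, $\mathbb E[N_0\mid\bar w,r\pm q]=0$ for each sign. Equation (11) then gives $\mathbb E_w[N_0\mid a]=\mathbb E_w[N_0\mid b]=0$.

The statistic $N_0$ depends on each block only through its sum, and each block is independent of the remaining reports. Hence $\mathbb E_w[N_0\mid w_j]=0$ for every $j\ne1$. We conclude that $I_{N_0}(y;w)=\mathbb E_w[X\mid w_1=y]$ for almost every $y$.

**Making the statistic small.** We use the square-root law for the total influence of majority (Penrose 1946). Choose $B>0$ with $|N_0|\le B$, and evaluate $N_0$ on $L$ disjoint groups of teachers, where $L$ is odd. For each group, toss a $\pm1$ coin with mean $N_0/B$. Let $N_1$ be the expected majority sign given the reports.

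Under every ground truth, these coins are independent and fair. Hence $\mathbb E_w[N_1]=0$. A given coin is pivotal with probability

$$p_L=2^{-(L-1)}\binom{L-1}{(L-1)/2}=\Theta(L^{-1/2}),$$

so $I_{N_1}=(Lp_L/B)\,I_{N_0}$.

The statistic $N=BN_1/(Lp_L)$ has mean zero and the required influence. Its absolute value is $O(B/\sqrt L)$, which is at most $\delta$ for large $L$. □

## G Proof of Theorem 5.1

Translate $K$ so that the origin is in its relative interior. This affects neither incentives nor regret.

**The base learner.** Let $F$ be a vertex of $K$ that is optimal for the mean of the first $m$ reports, with ties broken in a fixed way. Its expectation is $\Psi_m(w)=\Psi^{\rm mix}(\sqrt m\,w)$. By Equation (2),

$$\nabla\Psi_m(w)=\sum_eL_e(w)\,\varphi(u_e^\top w)\,u_eu_e^\top,\tag{14}$$

where

$$L_e(w)=|e|\sqrt m\;e^{-(m-1)(u_e^\top w)^2/2}\,q_e(\sqrt m\,w)\ge0.$$

Let $\bar z$ be the mean of $m$ further reports, and define the statistic

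$$\widehat L_e=|e|\,m\;e^{-m(m-1)(u_e^\top\bar z)^2/2}\,\mathbf 1\{\bar z\in W_e+\mathbb Ru_e\}.$$

The exponential and the indicator depend on orthogonal components of $\bar z$, so they are independent. Their expectations are $m^{-1/2}e^{-(m-1)(u_e^\top w)^2/2}$ and $q_e(\sqrt m\,w)$, respectively. Thus $\mathbb E_w[\widehat L_e]=L_e(w)$.

**The correction.** Consider the vector statistic

$$X=\sum_e\widehat L_e\,\mathbf 1\{u_e^\top w_1>0\}\,u_e-mF.$$

We have $\mathbb E_w[\mathbf 1\{u^\top w_1>0\}\eta_1]=\varphi(u^\top w)u$. Differentiating the Gaussian density and using symmetry also gives $\nabla\Psi_m(w)=m\,\mathbb E_w[F\eta_1^\top]$. By Equation (14), it follows that $\operatorname{Cov}_w(X,w_1)=0$ for every $w$.

Apply Lemma 5.2 to the coordinates of $X$ in an orthonormal basis of $\operatorname{span}K$. We obtain an arbitrarily small statistic $N$ with mean zero and values in $\operatorname{span}K$. Since $I_F(y;w)=m(\mathbb E_w[F\mid w_1=y]-\mathbb E_w[F])$, we have

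$$I_{F+N}(y;w)=\sum_eL_e(w)\,\mathbf 1\{u_e^\top y>0\}\,u_e+C(w),\tag{15}$$

where $C(w)$ does not depend on $y$.

Fix $\delta\in(0,1)$, and make $N$ so small that $(1-\delta)N\in\delta K$ always. The learner orders the reports at random and outputs $(1-\delta)(F+N)$. This point lies in $(1-\delta)K+\delta K=K$.

**Incentives.** For each $w$, Equation (15) holds for almost every $y$. For fixed $y$, both sides are continuous in $w$. Using a countable dense set of ground truths, we find one null set of reports outside which Equation (15) holds for all $w$. The learner replaces any report in this set by a fixed report outside it.

A teacher with weight vector $w_i$ whose resulting report is $y$ has expected reward

$$\frac{1-\delta}{n}\sum_eL_e(w)\,\mathbf 1\{u_e^\top y>0\}\,u_e^\top w_i,$$

plus a term that she cannot affect. Since $L_e(w)\ge0$, the report $y=w_i$ maximizes every summand. Truthful reporting is therefore an equilibrium at every $w$.

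**Regret.** The expected outcome is $(1-\delta)\Psi_m(w)$. A vertex that is optimal for $z$ has regret at most $\|z-w\|\operatorname{diam}K$ at $w$. In the original units, the learner's regret is thus at most

$$\big(\sigma\sqrt{d/m}+\delta\|w\|\big)\operatorname{diam}K.$$

Choosing $m$ large and $\delta$ small makes this at most $\epsilon$ on the unit ball. □
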